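\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{open}{Open problem}
\newcommand{\bin}{\operatorname{bin}}

\begin{document}

\title{Every Level of the State-Size Hierarchy Contains Short Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite-state complexity of a string is the least total length of an encoded transducer and an input on which it prints the string. Calude, Salomaa and Roblot proved that, under their standard encoding, the number of states in minimal descriptions is unbounded. They conjectured that the resulting hierarchy is strict at every level. We prove this conjecture and show that, for the same encoding, the shortest strings on level $n$ have length $\Theta(n\log n)$. We also give a polynomial-time encoding for which the hierarchy collapses to its first level.\\
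Keywords: finite transducers, descriptional complexity, state-size hierarchy, incompressibility
\end{abstract}

\section{Introduction}

Kolmogorov complexity~\cite{LV} cannot be computed, and this has prompted the study of descriptions by devices weaker than Turing machines. Context-free grammars lead to the smallest grammar problem~\cite{Ch}, and finite acceptors to automatic complexity~\cite{SW}. Finite-state decompressors characterise finite-state dimension and normality of infinite sequences~\cite{DM,KS}.

Calude, Salomaa and Roblot~\cite{CSR10,CSR11} describe a string by a finite transducer together with an input, and charge for both. The resulting {\em finite-state complexity\/} is computable. It has since been applied to infinite sequences~\cite{CSS} and studied experimentally~\cite{Ze}.

Sorting strings by the least number of states in a minimal description gives the {\em state-size hierarchy}. The main theorem of~\cite{CSR10} says that, for the standard encoding, this hierarchy is infinite; see also the journal papers~\cite{CSR11,CSR12}. Its proof exhibits a string of length $\Theta(n^6)$ somewhere above level $n$, without determining the level. The authors conjecture that no level is empty (Conjecture~4.2) and ask how the length $\ell_n$ of a shortest string on level $n$ grows (Open problem~1). We know of no later work that settles either question.

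Our main results, both for the standard encoding, are that every level is nonempty and that
$$
2n\log_2 n-8\;\le\;\ell_n\;\le\;(160+o(1))\,n\log_2 n .
$$
The first result uses explicit strings, adapted from those of~\cite{CSR10}, and an exact account of the cost of their descriptions. For the second we do not identify the minimal descriptions completely. We define a family of strings with a size parameter, and take a member of least complexity for each value of the parameter. We then show that the number of states rises by at most one when the parameter does, so that it cannot skip $n$.

Three shorter arguments deal with the other numbered problems of~\cite{CSR10}. In the standard encoding, a string can have minimal descriptions with different numbers of states (Open problem~2), and the conjecture on powers of strings (Conjecture~6.1) is false. For a suitable polynomial-time encoding the hierarchy collapses (Open problem~3).

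\section{Preliminaries}

Strings are binary, $\varepsilon$ is the empty string, and a {\em factor\/} is a contiguous substring. Logarithms are to base two, $\bin(q)$ is the binary representation of $q\ge1$, and $\subset$ is strict inclusion. For a nonempty string $v=v_1\cdots v_r$, the string $v^\dagger=v_10v_20\cdots v_{r-1}0v_r1$ is a self-delimiting version of $v$ of length $2|v|$.

A {\em transducer\/} $T$ has states $1,\dots,m$, start state $1$, and a transition function
$$
\Delta:\{1,\dots,m\}\times\{0,1\}\to\{1,\dots,m\}\times\{0,1\}^*.
$$
Thus there are $2m$ transitions, each with a source, a target and an output. A {\em loop\/} is a transition whose source and target coincide. The {\em run\/} on an input $p$ consists of $|p|$ {\em steps}. Each step {\em uses\/} one transition and {\em prints\/} its output, and $T(p)$ is the concatenation of what is printed. When we define a transducer we omit the input labels if their choice is immaterial.

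A {\em computable encoding\/} $S$ is a computable bijection $\sigma\mapsto T^S_\sigma$ from a decidable set of strings onto the set of transducers. It is a {\em polynomial-time encoding\/} if membership in this set, and the transition table of $T^S_\sigma$, can be computed in polynomial time.

The {\em standard encoding\/} of~\cite{CSR10}, written $\sigma\mapsto T_\sigma$, is a polynomial-time encoding that lists the transitions in order. An output $v$ takes $2|v|+2$ bits. A target $q$ takes
$$
b(q)=2|\bin(q)|=2\lfloor\log q\rfloor+2
$$
bits, and is omitted if the transition is a loop. Let $V$ be the total length of the outputs, and let $d(q)$ be the number of non-loop transitions with target $q$. The standard encoding of $T$ then has length
\begin{equation}\label{length}
4m+2V+\sum_{q=1}^m d(q)\,b(q).
\end{equation}

\section{Finite-state complexity}

A pair $(T^S_\sigma,p)$ with $T^S_\sigma(p)=x$ is a {\em description\/} of $x$, of {\em size\/} $|\sigma|+|p|$. The least size is the finite-state complexity $C_S(x)$, and descriptions of that size are {\em minimal}. Following~\cite{CSR10}, we write $L^S_{\le n}$ for the set of strings that have a minimal description with at most $n$ states, and $L^S_{\exists_{\min}n}$ for those that have one with exactly $n$ states. {\em Level\/} $n$ is $L^S_{=n}=L^S_{\le n}-L^S_{\le n-1}$.

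Until Section~\ref{general} the encoding is the standard one, and we drop $S$ from the notation. We let $\ell_n$ be the least length of a string in $L_{=n}$.

Put $B(m)=\sum_{q=2}^m b(q)$. Since $2\log q<b(q)\le2\log q+2$ and $m!\ge(m/e)^m$,
$$
2m\log m-3m\le B(m)\le 2m\log m+2m .
$$

\begin{lemma}\label{size}
In a minimal description $(T,p)$ with $m$ states, the run visits every state, and every transition with nonempty output is used. The size of the description is
\begin{equation}\label{cost}
4m+B(m)+X+2V+|p|,
\end{equation}
where $X=d(1)b(1)+\sum_{q\ge2}(d(q)-1)b(q)\ge0$.
\end{lemma}

\begin{proof}
Turn the unused transitions into loops with empty output, delete the unvisited states, and renumber the others in increasing order. This preserves the run. If either of the first two assertions failed, it would decrease~(\ref{length}). Hence $d(q)\ge1$ for $q\ge2$, and~(\ref{cost}) is a rearrangement of~(\ref{length}) with $|p|$ added.
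\end{proof}

\begin{proposition}\label{lower}
If $x$ has a minimal description with $n$ states, then $|x|\ge2n\log n-8$.
\end{proposition}

\begin{proof}
The one-state identity transducer gives $C(x)\le|x|+8$, while~(\ref{cost}) gives $C(x)\ge4n+B(n)\ge2n\log n$.
\end{proof}

We shall use the usual square-root trade-off between output length and input length (compare~\cite{CSR11}) in the following form. If $r$ steps, with outputs of length at most $\alpha$, print at least $N$ letters, and $N\le2K^2$, then
\begin{equation}\label{amgm}
2\alpha+r\ \ge\ 2\sqrt{2N}\ \ge\ 2N/K .
\end{equation}
Two examples illustrate these estimates.

\begin{example}\label{powers}
Let $w\ne\varepsilon$ and $K=|w|$. By~(\ref{amgm}), an $m$-state description of $w^{2K}$ has size at least $4m+4K$. A single state with outputs $w$ and $\varepsilon$ gives size $4+4K$. So $w^{2|w|}\in L_{=1}$, whatever the level of $w$.
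\end{example}

\begin{example}\label{tie}
The string $x=1^{5000}0^{62}$ has two descriptions of size $239$. The first has one state, with outputs $1^{50}$ and $00$, and takes $100+31$ steps. In the second, state $1$ has a loop printing $1^{50}$ and a transition to state $2$ printing $00$, and state $2$ has loops printing $0^5$ and $\varepsilon$. It takes $100+1+12$ steps. We show that both are minimal, so that $x\in L_{\exists_{\min}2}-L_{=2}$.

Suppose that a minimal description has size at most $238$. A transition printing both letters is used only once. Let $s$ be the number of $1$'s printed by transitions used only once; clearly $s<5000$. The other $1$'s come from repeated transitions with outputs in $1^+$. By~(\ref{amgm}) with $K=50$, the steps of these transitions and the $1$'s in all outputs contribute at least $2s+(5000-s)/25\ge200$ to~(\ref{cost}). At most $38$ remains for everything else.

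Let $c$ be the largest number of $0$'s in one output, $c'$ the number of $0$'s in all other outputs together, and $r$ the number of steps that print a $0$. If $c'=0$, then $c$ divides $62$ and $4+2c+62/c\ge39$, which is too much. So at least three transitions are used. Hence $m\ge2$, $4m+B(m)\ge12$, and $2c+2c'+r\le26$.

Since $2c+r\ge2\sqrt{124}>22$, we have $c'=1$. It follows that $2c+r\ge1+2c+61/c>23$. Thus $2c+r=24$ and the budget is exhausted: $m=2$, $X=0$, and there are no further steps. The unique non-loop transition is used once, so it must print a $0$. If it is the transition with $c$ zeros, then $r=63-c$. Otherwise $c$ divides $61$. Both cases contradict $2c+r=24$.
\end{example}

\section{State-size hierarchy}

We first place an explicit string on every level. The marker strings and the chain of states in the next proof come from~\cite[Theorem~4.1]{CSR10}. We choose the number of repetitions so that~(\ref{amgm}) is an equality, which makes the estimates precise enough to detect a single superfluous state.

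\begin{theorem}\label{strict}
For every $n\ge1$ there is a string of length $50(n+1)^3(n+3)^2$ all of whose minimal descriptions have exactly $n$ states.
\end{theorem}

\begin{proof}
Put $a=n+3$, $t=5(n+1)$ and $K=at$. Define the {\em markers\/} $z_i=10^i1^{n+2-i}$, $1\le i\le n+1$, each of length $a$. Let $w_i=z_i^t$ and
$$
x=w_1^{2K}w_2^{2K}\cdots w_{n+1}^{2K}.
$$
We call the factor $w_i^{2K}$, of length $2K^2$, {\em zone\/} $i$. The marker $z_i$ occurs only in zone $i$, and a factor of $x$ containing no marker is shorter than $2a$.

Consider the transducer in which state $i<n$ has a loop printing $w_i$ and a transition to $i+1$ printing $\varepsilon$, and state $n$ has loops printing $w_n$ and $w_{n+1}$. It describes $x$ with size
$$
U=4n+B(n)+4K(n+1)+n-1 .
$$
As $5n+B(n)\le5n+2n^2<K$, we have $U<tK$.

Now let $(T,p)$ be a minimal description, with $m$ states. A used transition has {\em type\/} $i$ if its output contains $z_i$ and no other marker. It is {\em mixed\/} if its output contains two different markers, and {\em blank\/} if its output contains none. A mixed transition is used only once, because the zones appear in increasing order.

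For each $i$, some transition $f_i$ of type $i$ is used at least twice. Otherwise every letter of zone $i$ is printed by a transition used only once, or by a step that prints fewer than $2a$ letters of the zone. In both cases the letter accounts for at least $1/(2a)$ in $2V+|p|$. The size would then be at least $K^2/a=tK>U$.

Call a step {\em new\/} if it is the first use of its transition. Exactly $m-1$ new steps lead to a state not visited before. Let $s<s'$ be the first two uses of $f_i$, and consider the last new step in the interval $[s,s')$. The step after it is not new, so it leads to a state already visited. The $n+1$ intervals are disjoint. Therefore
\begin{equation}\label{used}
\text{at least $(m-1)+(n+1)$ transitions are used.}
\end{equation}
Since $T$ has $2m$ transitions, $m\ge n$.

To bound $m$ from above, give each letter of $x$ the weight $2/K$, for a total of $4K(n+1)$. Choose a transition of each type with longest output, and call it {\em principal}. We compare the contributions to $2V+|p|$ with the weight printed.
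\begin{itemize}
\item By~(\ref{amgm}), the principal output of type $i$ and all steps of type $i$ together contribute at least the weight that these steps print inside zone $i$.
\item Steps that have a type print, outside their own zones, fewer than $2a$ letters at each of the $n$ zone boundaries. The weight of these letters is less than $4n/t$.
\item The output of a non-principal transition that has a type contributes at least $2$ more.
\item A mixed transition with output $v$ and its one step contribute $2|v|+1$, which exceeds the weight printed by at least $1$.
\item A blank step contributes $1$ and prints weight less than $4/t$.
\end{itemize}
By~(\ref{used}), at least $m-1$ used transitions are not principal. Hence
$$
2V+|p|\ \ge\ 4K(n+1)-\frac{4n}{t}+\Bigl(1-\frac4t\Bigr)(m-1).
$$
If $m\ge n+1$, the right side is at least $4K(n+1)+n-8n/t>4K(n+1)+n-2$. Adding $4m+B(m)\ge4n+4+B(n)$ gives a size greater than $U$. So $m=n$.
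\end{proof}

This proves Conjecture~4.2 of~\cite{CSR10}.

\begin{corollary}
$L_{\le n}\subset L_{\le n+1}$ for every $n\ge1$.
\end{corollary}

The strings just constructed are much longer than Proposition~\ref{lower} requires. Our second theorem shows that the proposition has the right order of growth.

\begin{theorem}\label{short}
For the standard encoding, as $n\to\infty$,
$$
2n\log n-8\ \le\ \ell_n\ \le\ (160+o(1))\,n\log n .
$$
\end{theorem}

The proof occupies the rest of this section and uses the incompressibility method~\cite{LV}. Let $n$ be large, and put
$$
\lambda=\lceil\log n\rceil,\qquad K=12\lambda,\qquad h=\lfloor 2n/3\rfloor .
$$
Fix a string $u=u_1u_2\cdots u_{4h}$, divided into {\em blocks\/} $u_i$ of length $K$, whose plain Kolmogorov complexity given $n$ is at least $|u|$. Such a string exists by counting.

For a set $J\subseteq\{2,4,\dots,4h\}$ define
$$
y_J=u_1^{e_1}u_2^{e_2}\cdots u_{4h}^{e_{4h}},\qquad x_J=y_J^4,
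$$
where $e_i=1$ for odd $i$, $e_i=2$ for $i\in J$, and $e_i=0$ otherwise. Block $i$ is {\em present\/} if $e_i>0$. The four copies of $y_J$ are the {\em rounds\/} of $x_J$.

We call $J$ {\em admissible\/} if it contains all multiples of $4$ up to $4h$ and $5h/4\le|J|\le7h/4$. The indices $i\equiv2\pmod4$ are {\em optional}. An admissible set contains at least $h/4$ optional indices and omits at least $h/4$.

For the next three lemmas, fix an admissible $J$ and a minimal description $(T,p)$ of $x_J$ with $m$ states. Write
$$
k=|J|,\qquad \delta=k-m,\qquad N=(2h+k)K,
$$
so that $N$ is the total length of the present blocks. All asymptotic estimates are uniform in $J$ and $(T,p)$.

Let $i_1<\dots<i_k=4h$ be the elements of $J$. Then $y_J=v_1u_{i_1}^2\cdots v_ku_{i_k}^2$, where each $v_j$ consists of one or two odd blocks. Arrange $k$ states in a cycle whose $j$th transition prints $v_j$ and enters a state with a loop printing $u_{i_j}$. Four passes round the cycle describe $x_J$, with size
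$$
4k+B(k)+2+2N+12k\ \le\ 2k\lambda+2N+O(n).
$$
By~(\ref{cost}), $V$ and $|p|$ are $O(n\lambda)$ and $m=O(n)$. Since $m\log(n/m)\le n$, we also have $B(m)\ge2m\lambda-O(n)$. Thus
\begin{equation}\label{budget}
2(V-N)+X+|p|\ \le\ 2\delta\lambda+O(n).
\end{equation}

We next compare the letters of $u$ with those stored in $T$. A {\em site\/} is one of the $N$ positions of $u$ in a present block. A {\em cell\/} is one of the $V$ positions in the outputs of the transitions. Every position of $x_J$ is a copy of a site and is printed by a cell; join this site and this cell by an edge. The resulting bipartite graph $\Gamma$ has no isolated vertex. Let $\kappa$ be the number of its components. (Grouping positions that are forced to carry the same letter is a standard device for word equations; see~\cite{PR}.)

\begin{lemma}\label{coding}
We have $|p|\le4\delta\lambda+o(n\lambda)$ and $N-\kappa\le X/2+|p|+o(n\lambda)$.
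\end{lemma}

\begin{proof}
The {\em skeleton\/} of $T$ is its transition graph, with the start state, the input labels and the lengths of the outputs, up to renaming of states. We claim that it has a self-delimiting code of $X/2+o(n\lambda)$ bits.

Say that state $q$ has {\em class\/} $|\bin(q)|$. There are fewer than $2^j$ states of class $j$. Explore $T$ breadth first from state $1$. For each transition, record the length of its output and which of the following cases holds.
\begin{itemize}
\item It is a loop.
\item It discovers a state. Then record the class of that state.
\item It leads to another state discovered earlier. Then record the class $j$ of that state and, in $j$ bits, its rank in order of discovery within its class.
\end{itemize}
The last case occurs $d(1)$ times with target $1$, and $d(q)-1$ times with target $q\ge2$. So the ranks take $X/2$ bits in all. A length or class $z$ can be written in self-delimiting form with $O(\log(z+2))$ bits, and $\log(z+2)\le\log\lambda+(z+2)/\lambda$. There are $O(n)$ such numbers, with sum $O(n\lambda)$, so they take $O(n\log\lambda)$ bits. This proves the claim.

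We now give two ways to reconstruct $u$ from $n$. Both are supplied with $J$, using $O(n)$ bits, with the skeleton, and with the $|u|-N$ letters of the absent blocks. Delimiting the parts takes $O(\log n)$ bits.

For each round, consider the part of the run from the step printing its first letter to the step printing its last. These four parts are disjoint once their last steps are removed, so one of them has at most $|p|/4+1$ steps. Supply its input, its initial state, the position in its first output at which the round begins, and the $V$ letters in the cells. This determines $y_J$, and hence $u$. By the choice of $u$,
$$
N\le V+X/2+|p|/4+o(n\lambda).
$$
Substituting in~(\ref{budget}) gives $|p|/2\le2\delta\lambda+o(n\lambda)$, the first assertion.

Alternatively, supply all of $p$. Together with $J$ and the skeleton, it determines $\Gamma$. All sites in a component carry the same letter, so $\kappa$ further bits determine $u$. Hence $N\le\kappa+X/2+|p|+o(n\lambda)$.
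\end{proof}

Call a site {\em faithful\/} if its component consists of that site and a single cell. A present block, or its index, is {\em good\/} if the block has a faithful site. Let $\beta$ be the number of present blocks that are not good.

For each good $i$ choose a faithful site in $u_i$, and let $t_i$ be the transition containing its cell. The uses of $t_i$ correspond bijectively, in order, to the copies of this site in $x_J$. So $t_i$ is used exactly $4e_i$ times. We need the following fact.
\begin{quote}
(F) If $i<j$ are good and $t_i=t_j$, then $i$ and $j$ are odd, and no good element of $J$ lies between them.
\end{quote}
Indeed, counting uses gives $e_i=e_j$, and a single step prints the first copies of both chosen sites. If some good $l\in J$ satisfied $i\le l<j$, this step would print two copies of the chosen site of $u_l$. That is impossible, since both are printed by the same cell.

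Let $G$ be the set of $i\in J$ such that $i-1$ and $i$ are good. The transitions $t_{i-1}$ and $t_i$ with $i\in G$ are called {\em regular}, and all others {\em irregular}. By~(F) there are $2|G|$ regular transitions. Put $\gamma=m-|G|$. Then there are $2\gamma$ irregular transitions, and
\begin{equation}\label{gamma}
\gamma\ge0,\qquad \gamma+\delta=k-|G|\le\beta .
\end{equation}
Call $i\in G$ {\em tight\/} if $t_i$ is a loop with output of length $K$.

\begin{lemma}\label{structure}
All but at most $4\gamma$ elements of $G$ are tight, and
\begin{equation}\label{excess}
d(1)+\sum_{q\ge2}(d(q)-1)\le5\gamma+1 .
\end{equation}
Moreover $\beta$, $\gamma$ and $|\delta|$ are $o(n)$.
\end{lemma}

\begin{proof}
Let $i\in G$. The first two uses of $t_i$ print, from the same cell, two letters at distance $K$ in the first occurrence of $u_i^2$. If these uses are consecutive steps, then $i$ is tight.

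Otherwise, consider the step just before the second use. It does not use $t_i$, and it prints nothing outside this occurrence of $u_i^2$. Every use of $t_j$ prints a letter in a copy of block $j$, so the step uses an irregular transition. The target of this transition is the source of $t_i$. A state is the source of only two transitions, so each irregular transition accounts for at most two indices $i$. This proves the first assertion.

There are thus at least $|G|-4\gamma=m-5\gamma$ loops, and at most $m+5\gamma$ other transitions. This gives~(\ref{excess}). As $b(m)\le2\lambda+O(1)$, it follows that
\begin{equation}\label{X}
X\le10\gamma\lambda+O(n).
\end{equation}

A component of $\Gamma$ with $s$ sites and $c$ cells contains at most $2(s-1)+(c-1)$ sites that are not faithful. Summing over the components and applying Lemma~\ref{coding}, (\ref{budget}), (\ref{X}) and~(\ref{gamma}), we obtain
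\begin{align*}
12\beta\lambda=\beta K
&\le 3(N-\kappa)+(V-N)\\
&\le \tfrac32X+3|p|+\bigl(\delta\lambda-\tfrac12X-\tfrac12|p|\bigr)+o(n\lambda)\\
&\le X+11\delta\lambda+o(n\lambda)\\
&\le (10\gamma+11\delta)\lambda+o(n\lambda)\\
&\le 11\beta\lambda+o(n\lambda).
\end{align*}
Hence $\beta=o(n)$. Since $|p|\ge0$, Lemma~\ref{coding} gives $\delta\ge-o(n)$. The remaining estimates now follow from~(\ref{gamma}).
\end{proof}

So far we know the number of states only up to an error $o(n)$. The next lemma is exact: one state can be added or removed, at matching prices, if we may change one element of $J$.

\begin{lemma}\label{surgery}
Let $n$ be sufficiently large, and put $c=2K+16$.
\begin{enumerate}
\item[(a)] For some optional $i\notin J$, the string $x_{J\cup\{i\}}$ has a description with $m+1$ states and size $C(x_J)+c+b(m+1)$.
\item[(b)] For some optional $i\in J$, the string $x_{J-\{i\}}$ has a description with $m-1$ states and size at most $C(x_J)-c-b(m)$.
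\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the optional indices $i\notin J$, $i>2$, such that $i-2$, $i-1$, $i+1$ and $i+2$ are good. There are at least $h/4-o(n)$ of these candidates. Since $i\pm2\in J$, fact~(F) shows that $t_{i-1}\ne t_j$ for every good $j\notin\{i-1,i+1\}$. In particular, different candidates have different transitions $t_{i-1}$.

If $t_{i-1}\ne t_{i+1}$, then $t_{i-1}$ is irregular, because $i\notin G$. This happens for at most $2\gamma$ candidates. Also, $T$ has at most $m+1$ loops, of which at least $m-5\gamma$ have the form $t_j$ with $j\in J$. So $t_{i-1}$ is a loop for at most $5\gamma+1$ candidates. By Lemma~\ref{structure}, there remains a candidate $i$ for which $g=t_{i-1}=t_{i+1}$ is not a loop.

The transition $g$ is used exactly four times. In each round it prints the chosen sites of $u_{i-1}$ and $u_{i+1}$, always from the same two cells. Its output therefore factors as $v'v''$, where in every round the cut falls on the boundary between these two blocks.

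Add a state $m+1$, and redirect $g$ to it with output $v'$. Give the new state a loop printing $u_i$, and a transition printing $v''$ that leads to the old target of $g$. Replace each use of $g$ by four steps, printing $v'$, $u_i$, $u_i$ and $v''$. The result describes $x_{J\cup\{i\}}$. The encoding grows by $4+2K+b(m+1)$ bits and the input by $12$.

(b) At least $h/4-o(n)$ optional indices are tight. By~(\ref{excess}), only $o(n)$ states $q$ have $d(q)\ge2$, and every state carries at most two loops. We can therefore choose a tight optional $i$ whose loop $t_i$ is at a state $q\neq1$ such that $d(q)=1$ and the run does not end in $q$. Let $g$ be the non-loop transition entering $q$. The second transition $g'$ with source $q$ is not a loop, since the run leaves $q$.

Let $v$ be the output of $t_i$, so $|v|=K$. In each round, the two uses of $t_i$ print copies of $v$ that start $K$ positions apart, and so form a factor $vv$. This factor and the occurrence of $u_i^2$ in that round both contain the two copies of the chosen site. They overlap in more than $K$ positions, so their union has period $K$. The union lies within $u_{i-1}u_i^2u_{i+1}$. Deleting a factor of length $2K$ from a string with period $K$ gives the same result wherever the factor lies. Consequently, omitting all eight uses of $t_i$ turns the printed string into $x_{J-\{i\}}$.

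Other letters are printed between the uses of $t_i$ in different rounds, and the run does not end in $q$. So $g'$ is used at least four times. Once the uses of $t_i$ are omitted, $g$ and $g'$ occur only in consecutive pairs $gg'$.

Exchange the names of states $q$ and $m$. This changes~(\ref{length}) by $(d(m)-1)(b(q)-b(m))\le0$. Now delete the state carrying $t_i$, and replace $g$ by a transition to the target of $g'$ that prints the output of $g$ followed by that of $g'$. The encoding shrinks by at least $4+2K+b(m)$ bits, and the input by at least $8+4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{short}]
The lower bound is Proposition~\ref{lower}.

For each integer $k$ with $5h/4\le k\le7h/4$, let $\mu_k$ be the minimum of $C(x_J)$ over admissible sets $J$ with $k$ elements. Among all descriptions of size $\mu_k$ of these strings, choose one with the fewest states, and let $s_k$ be its number of states. This description is minimal, and the string it describes lies in $L_{=s_k}$. By Lemma~\ref{structure}, $s_k=k+o(n)$.

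We claim that $s_{k+1}\le s_k+1$ whenever both numbers are defined. Suppose instead that $s_{k+1}>s_k+1$. Lemma~\ref{surgery}(b), applied to the description chosen for $k+1$, gives
$$
\mu_k\le\mu_{k+1}-c-b(s_{k+1}).
$$
Now apply Lemma~\ref{surgery}(a) to the description chosen for $k$. We obtain an admissible set $J'$ with $k+1$ elements, and a description of $x_{J'}$ with $s_k+1$ states and size
$$
\mu_k+c+b(s_k+1)\ \le\ \mu_{k+1}-b(s_{k+1})+b(s_k+1)\ \le\ \mu_{k+1}.
$$
Its size must be $\mu_{k+1}$, yet it has fewer than $s_{k+1}$ states. This contradicts the definition of $s_{k+1}$ and proves the claim.

At the two ends of the range of $k$, the values of $s_k$ are $5n/6+o(n)$ and $7n/6+o(n)$. For large $n$, the claim therefore gives a $k$ with $s_k=n$, and necessarily $k=n+o(n)$. The corresponding string lies in $L_{=n}$ and has length
$$
4(2h+2k)K=4\Bigl(\frac{10}{3}+o(1)\Bigr)n\cdot12\lambda=(160+o(1))\,n\log n .\qedhere
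$$
\end{proof}

Inverting the two bounds tells us which levels are reached by strings of bounded length.

\begin{corollary}
For the standard encoding, as $N\to\infty$, the strings of length at most $N$ meet every level up to $(1/160-o(1))N/\log N$, and no level above $(1/2+o(1))N/\log N$.
\end{corollary}

\section{General computable encodings}\label{general}

The preceding results do not extend to all encodings. Open problem~3 of~\cite{CSR10} asks whether the hierarchy can collapse for some computable encoding, and it can. As in~\cite[Theorem~5.1]{CSR10}, we reserve short codes for selected transducers. Encodings that build the outputs of another machine into transducers are also used in~\cite{CSS}.

\begin{theorem}
There is a polynomial-time encoding $S$ for which every minimal description has one state. In particular, $L^S_{\le1}=\{0,1\}^*$.
\end{theorem}

\begin{proof}
For a standard code $\sigma$ and a string $p$, let $U_{\sigma,p}$ be the one-state transducer that prints $T_\sigma(p)$ on input $0$ and $\sigma^\dagger p$ on input $1$. The second output determines $\sigma$ and $p$, so these transducers are distinct. They can be recognised in polynomial time, by parsing the second output and running $T_\sigma$ on $p$.

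Encode $U_{\sigma,p}$ by $1\sigma^\dagger p$. Encode every other transducer $T_\sigma$ by $0\sigma^\dagger00$. This defines a polynomial-time encoding $S$. If $T_\sigma$ has at least two states, the description $(T_\sigma,p)$ has size $2|\sigma|+|p|+3$ in $S$. The description $(U_{\sigma,p},0)$ of the same string has size $2|\sigma|+|p|+2$.
\end{proof}

\section{Conclusion}

For the standard encoding, every level of the state-size hierarchy is nonempty, and level $n$ is first reached at length $\Theta(n\log n)$. Example~\ref{tie} shows that $L_{=2}\ne L_{\exists_{\min}2}$, which answers Open problem~2 of~\cite{CSR10}. Conjecture~6.1 of that paper asserts that no positive power of a string in $L_{=m}$ lies in $L_{\le m-1}$. By Example~\ref{powers} and Theorem~\ref{strict}, it fails for every $m\ge2$.

The strings of Theorem~\ref{short} come from a counting argument and a minimisation, and we have no efficient construction of them. We have not tried to optimise the constant $160$, and the leading constant remains undetermined.

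\begin{open}
Does $\ell_n/(n\log n)$ converge, and if so, to what value in $[2,160]$?
\end{open}

\end{document}
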